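# Max-Cost Discrete Function Evaluation with Outcome-Dependent Costs Is Hard to Approximate within $n^{1-\epsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the approximability of the max-cost Discrete Function Evaluation Problem (DFEP) when the cost of a test depends on its outcome. For binary tests on $n$ objects, a greedy algorithm achieves ratio $O(\log n)$. For multiway tests, ratio $n$ is known and ratio $O(\log n)$ has been claimed. We show that the linear ratio is essentially optimal. With three outcomes and two classes, it is NP-hard to distinguish instances having an error-free tree of max-cost at most $n^{\epsilon}$ from instances where every tree of error at most $1/2-\epsilon$ has average cost at least $n^{1-\epsilon}$.

The main step shows that the minimum weight of a satisfying assignment of a monotone circuit of size $N$ is NP-hard to approximate within $N^{1-\epsilon}$. The same optimal exponent follows for Target Set Selection, minimum keys and shortest refutations of Horn formulas. To our knowledge, no polynomial factor was known to be NP-hard for any of these problems. The proof does not use the PCP theorem.

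## 1 Introduction

The cost of a diagnostic test often depends on its result. A drug challenge is cheap unless the patient reacts badly, and a load test is cheap unless the component breaks. A good strategy rules out the dangerous cases first, so one test can make another affordable.

This setting is modeled by the DFEP with outcome-dependent costs. An instance consists of a set $S$ of $n$ objects, a partition of $S$ into classes, a set $T$ of tests, and a cost $c(t,i)\ge0$ for each test $t$ and outcome $i$. Test $t$ returns outcome $t(s)$ on object $s$, and any two objects differ on some test. A decision tree $D$ has tests at its internal nodes and classes at its leaves. We write $cost(D,s)$ for the sum of $c(t,t(s))$ over the tests on the path of $s$, and define

$$Cost_W(D)=\max_{s\in S}cost(D,s),\qquad Cost_A(D)=\frac1n\sum_{s\in S}cost(D,s).$$

The *error* of $D$ is the fraction of objects it misclassifies. We let $OPT$ be the least max-cost $Cost_W$ of an error-free tree.

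When costs do not depend on outcomes, the best ratio is $\Theta(\log n)$ unless P = NP (Moshkov, 2010; Cicalese et al., 2014). Saettler et al. (2014, 2015) studied outcome-dependent costs and obtained ratio $O(\log n)$ for binary tests, but only $n$ for multiway tests. Nan, Wang and Saligrama (2015) proved an $O(\log n)$ bound for a broad family of impurity functions and used it to trade accuracy for cost. They also stated, without proof, that their bound extends to multiway tests with outcome-dependent costs.

We show that no polynomial-time algorithm has such a guarantee unless P = NP. A third outcome raises the best ratio from logarithmic to $n^{1-o(1)}$. Giving up accuracy does not help, even if the algorithm may misclassify almost half the objects while competing against an error-free tree (Theorem 4.2).

The reason is that three-outcome tests can simulate a monotone circuit. Most of our work therefore concerns Minimum Monotone Satisfying Assignment (MMSA): given a circuit of AND and OR gates, satisfy it with as few true inputs as possible. We prove that MMSA is NP-hard to approximate within $N^{1-\epsilon}$, where $N$ is the size of the whole circuit (Corollary 3.5).

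MMSA goes back to Goldwasser and Motwani (1997) and Alekhnovich et al. (2001). Reductions from PCPs give NP-hardness within $2^{\log^{1-o(1)}N}$ (Dinur and Safra, 2004) and $N^{1/(\log\log N)^{O(1)}}$ (Dinur et al., 2015; Hirahara, 2022). For Target Set Selection, Chen (2009) proved hardness within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms. Charikar et al. (2016) obtained $n^{1/2-\epsilon}$ under an average-case conjecture on planted dense subgraphs. Umans (1999) and Ta-Shma et al. (2007) obtained polynomial hardness for a different problem, in which the circuit computes a monotone function but may contain negation gates. Such circuits cannot be used in the applications considered here.

Our construction combines several earlier ideas. Encoding a witness so that a light assignment contains few candidates is due to Umans (1999). The encoding and its analysis come from Parvaresh and Vardy (2005) and Guruswami et al. (2009). Extending candidates one prefix at a time is familiar from heavy-hitter algorithms (Cormode and Muthukrishnan, 2005). Marx (2013) used a conjunction over hash functions to prove parameterized inapproximability for monotone circuits, and our hash functions are the fingerprints of Karp and Rabin (1987). The new step is to carry out the entire decoding in a polynomial-size circuit without negations.

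**Organization:** Section 2 gives the linear upper bound and an example on which the impurity-based greedy rule fails. Section 3 constructs the monotone circuits. Section 4 converts them into DFEP instances, and Section 5 gives further consequences.

## 2 Greedy Algorithms and Analysis

We begin with the upper bound that our main theorem matches. The linear ratio is due to Saettler et al. (2015). We include a proof for completeness.

**Lemma 2.1.** *An error-free tree of max-cost at most $(n-1)\,OPT$ can be built in polynomial time.*

*Proof.* Suppose the current set $R$ contains more than one class. Among the tests that split $R$, choose one minimizing $\max_{s\in R}c(t,t(s))$, and recurse.

An optimal tree has a first node at which $R$ is split, and all of $R$ reaches that node. Hence the minimum is at most $OPT$. Each object undergoes at most $n-1$ tests in the constructed tree. ∎

**Impurity-Based Selection:** Let $F(R)$ count the pairs of objects in $R$ with different classes, and let $R_t^i$ be the part of $R$ with outcome $i$ on test $t$. The outcome-dependent form of the rule of Nan et al. (2015) chooses a test minimizing

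$$\max_i\frac{c(t,i)}{F(R)-F(R^i_t)}.$$

Take a set $S_0$ of $M\ge2$ objects of class 0, a set $S_1$ of $M$ objects of class 1, and one more object $b$ of class 0. Test $t_1$ separates $b$ from the rest at unit cost. Test $t_2$ splits the objects into $S_0$, $S_1$ and $\{b\}$ at costs $1$, $1$ and $M$. Further tests of cost $n^2$ distinguish all objects.

The score of $t_1$ is $1/M$, that of $t_2$ is $1/(M+1)$, and all other scores exceed 1. The rule chooses $t_2$ and has max-cost $M=(n-1)/2$. Applying $t_1$ and then $t_2$ has max-cost 2.

The example shows where the proposed extension breaks. Lemma 2.1 of Nan et al. descends an optimal tree along outcomes of largest score and adds their costs. With three outcomes, a useful test can have an expensive branch that no object takes, so its cost is never paid. This issue does not arise with outcome-independent costs.

## 3 Monotone Gap Circuits

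In this section we turn a 3-CNF formula into a monotone circuit with a nearly linear gap. We first make the gap nearly linear in the number of inputs. We then compose the circuit with itself to make the gap nearly linear in its size.

**Definition.** A *monotone circuit* has input nodes, AND and OR gates of fan-in two, no constants, and one output. Its *size* is its number of nodes. It *accepts* a set $A$ of inputs if it outputs 1 when exactly the inputs in $A$ are true. We write $\mu(H)$ for the least size of a set accepted by $H$. A *derivation* is a sequence of distinct nodes ending in the output, in which each AND gate comes after both of its predecessors and each OR gate comes after at least one.

The inputs in a derivation form an accepted set, so every derivation has length at least $\mu(H)$.

Fix a 3-CNF formula $\varphi$ on $v$ variables, without repeated clauses, and an integer $m$ with $2\le m\le v$. Let $h=v^m$, and let $q$ be the least power of two with $q\ge mvh$. Thus $q\le v^3h$. Put

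$$P=q^m,\qquad L=h^m=v^{m^2},\qquad K=vq.$$

These parameters satisfy

$$L\le P\le v^{3m}L,\qquad K\le v^{m+4}.\tag{1}$$

**Encoding:** Let $E\in\mathbb F_q[X]$ be irreducible of degree $v+1$. In characteristic two, such a polynomial can be found deterministically in time polynomial in $v$ and $\log q$ (Shoup, 1990). For a string $z\in\{0,1\}^j$ with $1\le j\le v$, let

$$f_z=X^j+\sum_{i=1}^jz_iX^{i-1},\qquad f_{z,r}=f_z^{\,h^r}\bmod E\quad(0\le r<m).$$

Distinct strings give distinct elements $f_z$ of the field $\mathbb F_q[X]/(E)$. We encode $z$ by the curve

$$\Gamma(z)=\{(f_{z,0}(y),\dots,f_{z,m-1}(y)):y\in\mathbb F_q\}\subseteq\mathbb F_q^m.$$

It is nonempty and has at most $q$ points. The next lemma specializes the argument of Guruswami et al. (2009).

**Lemma 3.1.** *If $A\subseteq\mathbb F_q^m$ and $|A|<L$, then fewer than $L$ strings $z$ satisfy $\Gamma(z)\subseteq A$.*

*Proof.* There are $L$ monomials in $Y_0,\dots,Y_{m-1}$ with degree less than $h$ in each variable. Since $|A|<L$, some nonzero $\mathbb F_q$-linear combination $Q$ of them vanishes on $A$.

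Suppose $\Gamma(z)\subseteq A$. The polynomial $Q(f_{z,0},\dots,f_{z,m-1})\in\mathbb F_q[X]$ vanishes on all of $\mathbb F_q$ and has degree at most $m(h-1)v<q$. It is therefore zero. Reducing modulo $E$ shows that $f_z$ is a root, in $\mathbb F_q[X]/(E)$, of

$$Q^*(Z)=Q(Z,Z^h,\dots,Z^{h^{m-1}}).$$

By uniqueness of base-$h$ expansions, distinct monomials of $Q$ become distinct powers of $Z$. So $Q^*$ is nonzero of degree less than $L$, and it has fewer than $L$ roots. ∎

Our circuit has one input $x_\omega$ for each $\omega\in\mathbb F_q^m$, so assignments are sets $A\subseteq\mathbb F_q^m$. Call a string of length at most $v$ *live* for $A$ if $\Gamma(z')\subseteq A$ for each of its nonempty prefixes $z'$. The empty string is always live.

**Decoding:** If $|A|<L$, an ordinary algorithm can list the live strings by extending them one bit at a time. A monotone circuit cannot directly maintain such a list, because reusing the space of a rejected string requires detecting the rejection. We instead store each string at an address determined by the string itself.

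Let $\langle z\rangle$ be the integer with binary expansion $z$. Thus the empty string has value 0 and $\langle zb\rangle=2\langle z\rangle+b$. For a prime $p$, the *address* of $z$ is $\langle z\rangle\bmod p$.

A string $z\in\{0,1\}^j$ is stored as the $2j$ bits

$$e(z)_{i,\beta}=\mathbf 1[z_i=\beta],\qquad 1\le i\le j,\quad\beta\in\{0,1\}.$$

By De Morgan's laws, a Boolean circuit for a predicate $\psi$ gives a negation-free circuit $\hat\psi$, larger by a constant factor, with $\hat\psi(e(z))=\psi(z)$. We apply this to $\varphi$ and, for each length and each $\omega$, to the predicate

$$\psi_\omega(z)=\mathbf 1[\omega\notin\Gamma(z)].$$

These circuits can be built in time $P^{O(1)}$. Here and below, the exponent is an absolute constant, independent of $m$.

In the following construction we temporarily allow constants and unbounded fan-in. The wire $V_{j,a}$ indicates that address $a$ is occupied at length $j$, and the vector $R_{j,a}$ of $2j$ wires holds its contents.

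> **Construction 1: the circuit $C_p$**
>
> 1. For $a\in\mathbb Z_p$, set $V_{0,a}=\mathbf 1[a=0]$ and let $R_{0,a}$ be empty.
> 2. For $j=0,\dots,v-1$:
>    - For $a\in\mathbb Z_p$ and $b\in\{0,1\}$, let $\rho_{j,a,b}$ be $R_{j,a}$ followed by the two constants $e(b)$. Set
>    $$U_{j,a,b}=V_{j,a}\wedge\bigwedge_{\omega}\big(\hat\psi_\omega(\rho_{j,a,b})\vee x_\omega\big).$$
>    - For $a'\in\mathbb Z_p$, set
>    $$V_{j+1,a'}=\bigvee_{2a+b\equiv a'}U_{j,a,b},\qquad R_{j+1,a'}=\bigvee_{2a+b\equiv a'}\big(U_{j,a,b}\wedge\rho_{j,a,b}\big),$$
>    where the second formula is applied coordinatewise.
> 3. Output $\bigvee_a\big(V_{v,a}\wedge\hat\varphi(R_{v,a})\big)$.

Call $p$ *good* for $A$ if distinct live strings of the same length have distinct addresses. The next lemma says that $C_p$ is exact for good primes, and that collisions can only cause acceptance.

**Lemma 3.2.** *Fix $A\subseteq\mathbb F_q^m$.*

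1. *If some live string of length $v$ satisfies $\varphi$, then $C_p$ accepts $A$ for every prime $p$.*
2. *If $p$ is good for $A$ and $C_p$ accepts $A$, then some live string of length $v$ satisfies $\varphi$.*

*Proof.* For the first part, we show by induction that every live string $z$ of length $j$ and address $a$ has $V_{j,a}=1$ and $R_{j,a}\ge e(z)$ coordinatewise. This holds for $j=0$.

Suppose $zb$ is live. Then $z$ is live, so $V_{j,a}=1$ and $\rho_{j,a,b}\ge e(zb)$. If $\omega\notin\Gamma(zb)$, monotonicity gives $\hat\psi_\omega(\rho_{j,a,b})=1$. If $\omega\in\Gamma(zb)$, then $x_\omega=1$. Hence $U_{j,a,b}=1$, which gives the claim for $zb$. At length $v$, monotonicity of $\hat\varphi$ shows that $C_p$ accepts.

For the second part, we show by induction that if $V_{j,a}=1$, then $a$ is the address of a live string $z$ of length $j$ and $R_{j,a}=e(z)$ exactly. Again this holds for $j=0$.

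Suppose $V_{j+1,a'}=1$. Consider any pair $(a,b)$ with $2a+b\equiv a'$ and $U_{j,a,b}=1$; there is at least one. Then $V_{j,a}=1$, so $\rho_{j,a,b}=e(zb)$ for a live string $z$ with address $a$. Each $\hat\psi_\omega$ is therefore evaluated on an exact encoding, and $U_{j,a,b}=1$ implies $\Gamma(zb)\subseteq A$. Thus $zb$ is live and has address $a'$. Because $p$ is good, all such pairs give the same string $zb$. It follows that $R_{j+1,a'}=e(zb)$.

If $C_p$ accepts, then $\hat\varphi(e(z))=1$ for a live string $z$ of length $v$, and so $z$ satisfies $\varphi$. ∎

Since the error is one-sided, a conjunction over enough primes removes it for all small sets $A$.

**Lemma 3.3.** *In time $P^{O(1)}$ one can construct a monotone circuit $G$ with $P$ inputs such that $\mu(G)\le K$ if $\varphi$ is satisfiable, and $\mu(G)\ge L$ otherwise.*

*Proof.* Let $\mathcal P$ consist of the first $vL^2$ primes, each of which is at most $P^{O(1)}$. Define

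$$G=\Big(\bigwedge_{p\in\mathcal P}C_p\Big)\vee\Big(\bigwedge_\omega x_\omega\Big).$$

If $z$ satisfies $\varphi$, let $A$ be the union of the curves of its $v$ nonempty prefixes. Then $|A|\le K$ and $z$ is live. By Lemma 3.2, $G$ accepts $A$.

Now let $A$ be any set with $|A|<L$. By Lemma 3.1, there are fewer than $L^2$ pairs of distinct live strings of equal length. For each pair, $\langle z\rangle-\langle z'\rangle$ is nonzero and has absolute value less than $2^v$, so it has at most $v$ prime divisors. Hence some $p\in\mathcal P$ is good for $A$. Also $\bigwedge_\omega x_\omega=0$, since $|A|<P$. By Lemma 3.2, $G$ accepts $A$ only if a live string of length $v$ satisfies $\varphi$. This proves the bound in the unsatisfiable case.

The same argument shows that $G$ always rejects the empty set, while it always accepts the full set. So $G$ is not constant, and all constants can be eliminated by propagation. Finally, replace large gates by trees of gates of fan-in two. ∎

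We can now prove the main theorem of this section.

**Theorem 3.4.** *There is an absolute constant $\kappa$ with the following property. Put $W=P^m$ and $\Delta=v^{\kappa m^2}$. In time $W^{O(1)}$ one can construct a monotone circuit $H$ with $W$ inputs and size at most $\Delta W$ such that:*

1. *if $\varphi$ is satisfiable, $H$ has a derivation of length at most $\Delta$;*
2. *if $\varphi$ is unsatisfiable, $\mu(H)\ge W/\Delta$.*

*Proof.* Let $N_G=P^{O(1)}$ be the size of $G$. Let $H_0$ be a single input. Obtain $H_i$ by feeding $G$ with the outputs of $P$ disjoint copies of $H_{i-1}$, and put $H=H_m$.

The size $N_i$ of $H_i$ satisfies $N_0=1$ and $N_i\le PN_{i-1}+N_G-1$. Hence $N_m\le N_GP^m$.

Suppose $\varphi$ is satisfiable. To derive the output of $H_i$, it suffices to derive the outputs of at most $K$ copies of $H_{i-1}$, followed by gates of the top copy of $G$. The least derivation length $d_i$ thus satisfies $d_0=1$ and $d_i\le Kd_{i-1}+N_G-1$. Hence $d_m\le N_GK^m$.

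Suppose $\varphi$ is unsatisfiable. A set accepted by $H_i$ must satisfy at least $L$ disjoint copies of $H_{i-1}$. Hence $\mu(H)\ge L^m=W/(P/L)^m$.

By (1), both $N_GK^m$ and $(P/L)^m$ are at most $v^{\kappa m^2}$ for a suitable absolute constant $\kappa$. ∎

**Choice of $m$:** By (1), $v^{m^3}\le W\le v^{m^3+3m^2}$. We use two settings.

- If $m$ is constant, the construction takes polynomial time and $\Delta\le W^{\kappa/m}$.
- If $m=\lceil(\log v)^a\rceil$ for a constant $a$, it takes quasi-polynomial time and $\log\Delta=O\big((\log W)^{2/3+1/(3a)}\big)$.

Call a minimization problem with size parameter $n$ *nearly linearly hard* if, for every $\epsilon>0$:

- approximating it within $n^{1-\epsilon}$ is NP-hard; and
- it has no polynomial-time approximation within $n/2^{(\log n)^{2/3+\epsilon}}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.

Taking $m$ or $a$ large shows that a problem is nearly linearly hard whenever we can produce from $\varphi$, in time $W^{O(1)}$, an instance with

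$$W\le n\le\Delta^{O(1)}W\quad\text{and a gap of at least}\quad W/\Delta^{O(1)}\tag{2}$$

between the satisfiable and unsatisfiable cases. Theorem 3.4 gives a gap of $W/\Delta^2$.

**Corollary 3.5.** *MMSA for monotone circuits is nearly linearly hard in the size of the circuit.*

## 4 Trade-off Lower Bounds

We now return to decision trees. Each node of a circuit becomes an object, and deriving the node corresponds to ruling that object out. An expensive third outcome forces the tests to be performed in a valid order.

**The Instance:** Fix $\epsilon\in(0,1/2)$ and a monotone circuit $H$ of size $N$. Create an object $s_g$ of class 0 for each node $g$. Add a set $S_0$ of class 0 and a set $S_1$ of class 1, each with $M=\lceil N/\epsilon\rceil$ objects. Thus $n=N+2M$.

A *rule* is a pair $(B,g)$ of one of the following forms:

- $(\emptyset,g)$, for an input $g$;
- $(\{g_1,g_2\},g)$, for a gate $g=g_1\wedge g_2$;
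- $(\{g_1\},g)$ or $(\{g_2\},g)$, for a gate $g=g_1\vee g_2$.

There is one test for each rule and one final test.

| Test | Outcome 1 (cost 1) | Outcome 2 (cost $n^2$) | Outcome 0 (cost 1) |
|---|---|---|---|
| Rule test $t_{B,g}$ | $s_g$ | $s_{g'}$ for $g'\in B$ | all other objects |
| Final test $t^*$ | $S_1$ | $s_{\mathrm{output}}$ | all other objects |

So that all objects are distinguishable, we also add for each object a binary *identity test* that isolates it. Both outcomes of an identity test cost $n^2$.

**Lemma 4.1.** *If $H$ has a derivation of length $d$, then $OPT\le d+1$. Moreover, every tree $D$ with error at most $1/2-\epsilon$ has $Cost_A(D)\ge\mu(H)/2$.*

*Proof.* For each node $g$ of the derivation in order, apply a test $t_{B,g}$ whose set $B$ consists of earlier nodes. Outcome 1 isolates $s_g$, and we continue on outcome 0. Outcome 2 does not occur, because the objects corresponding to $B$ have already been isolated. At the end $s_{\mathrm{output}}$ has been isolated, so $t^*$ separates the two classes at unit cost. This proves the first claim.

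Now let $D$ have error at most $1/2-\epsilon$. If any object receives an outcome of cost $n^2$, then $Cost_A(D)\ge n\ge\mu(H)$. Assume that none does.

The objects of $S_0\cup S_1$ cannot all reach one leaf, since the error would then be at least

$$\frac Mn=\frac12-\frac N{2n}\ge\frac12-\frac\epsilon4.$$

They all give outcome 0 on every rule test. They therefore follow a common path of rule tests up to a first test of another kind. That test cannot be an identity test, so it is $t^*$. Let $A$ be the set of inputs $g$ for which $t_{\emptyset,g}$ occurs on this path.

We claim that if $s_g$ leaves the path before $t^*$, then $g$ evaluates to 1 on $A$. We use induction on the time of leaving. Since outcome 2 never occurs, $s_g$ leaves through outcome 1 of a test $t_{B,g}$. If $g$ is an input, then $g\in A$. Otherwise, each $s_{g'}$ with $g'\in B$ has left earlier, or it would receive outcome 2 here. All nodes of $B$ thus evaluate to 1, and so does $g$.

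The object $s_{\mathrm{output}}$ must leave before $t^*$. Hence $H$ accepts $A$, and every object of $S_0\cup S_1$ pays at least $|A|\ge\mu(H)$. These objects make up at least half of $S$. ∎

Our main theorem follows.

**Theorem 4.2.** *Fix $\epsilon\in(0,1/2)$. Consider DFEP instances with $n$ objects, two classes, at most three outcomes per test, and outcome costs in $\{1,n^2\}$. It is NP-hard to distinguish the following cases:*

1. *some error-free tree has max-cost at most $n^\epsilon$;*
2. *every tree with error at most $1/2-\epsilon$ has average cost, and hence max-cost, at least $n^{1-\epsilon}$.*

*Moreover, minimizing the max-cost or the average cost of an error-free tree on these instances is nearly linearly hard in $n$.*

*Proof.* Apply the construction to the circuit of Theorem 3.4. Then $W\le n\le5\Delta W/\epsilon$. By Lemma 4.1, a satisfiable formula gives $OPT\le\Delta+1$. An unsatisfiable formula gives $Cost_A(D)\ge W/(2\Delta)$ for every tree $D$ of error at most $1/2-\epsilon$. This establishes (2) for both objectives.

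Now take a constant $m\ge\max\{2,4\kappa/\epsilon\}$, so that $\Delta\le n^{\epsilon/4}$. For large $v$,

$$\Delta+1\le n^\epsilon,\qquad\frac W{2\Delta}\ge\frac{\epsilon n}{10\Delta^2}\ge n^{1-\epsilon}.\qquad∎$$

Both thresholds are essentially best possible. Lemma 2.1 achieves max-cost ratio $n-1$ with no error, and a single leaf achieves error at most $1/2$ at no cost.

## 5 Further Consequences

The circuits of Section 3 also determine the approximation exponents of three older problems. Each has a trivial $O(n)$-approximation.

**Horn Refutations:** Given an unsatisfiable Horn formula with $n$ clauses, the task is to find a resolution refutation with the fewest lines (Alekhnovich et al., 2001).

**Corollary 5.1.** *Finding a shortest resolution refutation of a Horn formula is nearly linearly hard.*

*Proof.* Take the clause $\bigwedge B\to g$ for each rule $(B,g)$ of the circuit $H$ in Theorem 3.4, together with the negation of the output. There are between $W$ and $2\Delta W+1$ clauses. A derivation of length $d$ gives a refutation with $O(d)$ lines.

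Conversely, let $A$ be the set of inputs whose unit clauses are used as axioms in a refutation. If $H$ rejected $A$, the node values on $A$ would satisfy every axiom used. So the refutation has at least $\mu(H)$ lines, and (2) holds. ∎

**Target Sets and Keys:** In Target Set Selection, each of the $n$ vertices of an undirected graph has a threshold. A vertex becomes permanently active once that many of its neighbors are active. The task is to find a smallest set of initially active vertices, or *seeds*, that eventually activates the whole graph.

In Minimum Key (Lucchesi and Osborn, 1978), we are given functional dependencies on $n$ attributes. The task is to find a smallest set of attributes that determines all the others.

**Theorem 5.2.** *Target Set Selection is nearly linearly hard, even with thresholds at most two and maximum degree six. Minimum Key is nearly linearly hard, even when each dependency has at most two attributes on its left side.*

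These problems need an additional argument, because a solution could select the output gate directly. We give the proof in the Appendix.

## 6 Conclusion

With outcome-dependent costs, the best polynomial-time ratio for max-cost DFEP is logarithmic for two outcomes and nearly linear for three, unless P = NP. The lower bound persists for average cost and for trees that are barely better than guessing. It rests on a negation-free decoder, which also gives optimal hardness exponents for monotone circuits, target sets, keys and Horn refutations. The decoder has polynomial depth and reuses gates, so our proof does not give polynomial hardness for monotone formulas, bounded-depth circuits or Label Cover.

## Appendix

**Proof of Theorem 5.2.** We first build a directed network, in which a vertex counts only its incoming arcs. AND gates have threshold two and OR gates have threshold one. Let $G$ be the circuit of Lemma 3.3, with its inputs indexed by $[P]$.

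*The network.* For $0\le i\le m$, layer $i$ has $W=P^m$ *ports* $y_{i,a}$, indexed by $a\in[P]^m$. For $i\ge1$, the port $y_{i,a}$ is the output of its own copy of the gates of $G$. Input $r$ of that copy is $y_{i-1,a'}$, where $a'$ is $a$ with coordinate $i$ replaced by $r$. Thus layer $i-1$ is partitioned into groups of $P$ ports, and each group feeds $P$ copies of $G$.

We connect the last layer back to the first by a butterfly of AND gates. Since $W$ is a power of two, we may identify $[P]^m$ with $\{0,1\}^k$, where $k=\log_2W$. Let $a^{(i)}$ denote $a$ with bit $i$ flipped, and set

$$w_{0,a}=y_{m,a},\qquad w_{i,a}=w_{i-1,a}\wedge w_{i-1,a^{(i)}}\quad(1\le i\le k),\qquad y_{0,a}=w_{k,a}.$$

The first and last equations identify vertices. For each pair $(a,b)$, the butterfly contains exactly one path from $w_{0,a}$ to $w_{k,b}$. A vertex at level $i$ lies on $2^i2^{k-i}=W$ of these paths.

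The network has at most $(mN_G+k)W\le\Delta^{O(1)}W$ vertices, each with two incoming arcs.

*Satisfiable case.* Let $G$ accept $A\subseteq[P]$ with $|A|\le K$. Seed the ports $y_{0,a}$ with $a\in A^m$. By induction, all ports of layer $i$ indexed by $[P]^i\times A^{m-i}$ become active. So layer $m$ becomes fully active, followed by the butterfly and layer 0. Since $G$ has no constants, every remaining gate then becomes active. We used at most $K^m\le\Delta$ seeds.

*Unsatisfiable case.* Suppose $\sigma$ seeds activate the network. We show that $\sigma\ge L^m/6$, and may assume $\sigma\le W/2$. Activate vertices one at a time, and stop when exactly $W/2$ ports of layer $m$ are active. Let $n_i$ be the number of active ports in layer $i$ at that moment.

Consider a butterfly path from an inactive port of layer $m$ to an active port of layer 0. Its first active vertex is an AND gate with an inactive predecessor, so it is a seed. There are $n_0W/2$ such paths, and each seed lies on at most $W$ of them. Hence $n_0\le2\sigma$.

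Let $\sigma_i$ count the seeds among the gates of the copies of $G$ in layer $i\ge1$. By Lemma 3.3, a copy with no seeded gate has an active output only if at least $L$ of its inputs are active. At most $n_{i-1}/L$ groups contain that many active ports, and each feeds $P$ copies. Therefore

$$n_i\le\sigma_i+\frac PL\,n_{i-1}.$$

Since $P\ge L$, iterating gives

$$\frac W2=n_m\le\Big(\frac PL\Big)^m(n_0+\sigma)\le3\sigma\Big(\frac PL\Big)^m.$$

Thus $\sigma\ge L^m/6\ge W/(6\Delta)$, and the directed network satisfies (2).

*Keys.* Use one attribute per vertex. An AND gate $g$ with predecessors $g_1,g_2$ gives the dependency $\{g_1,g_2\}\to g$. An OR gate gives $g_1\to g$ and $g_2\to g$. A set of attributes determines all the others exactly when it activates the network.

*Undirected graphs.* First replace the outgoing arcs of each vertex by a binary out-tree whose new vertices have threshold one. A seed at a new vertex can be moved to the root, which activates it, so the optimum is unchanged. All in-degrees and out-degrees are now at most two.

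Next replace each arc $u\to u'$ by three new vertices $\alpha,\beta,\gamma$, with thresholds $1,1,2$, and the undirected edges

$$u\alpha,\quad u\beta,\quad\alpha\gamma,\quad\beta\gamma,\quad\gamma u'.$$

The resulting graph has maximum degree at most six, and the two replacements increase the size by a constant factor. An active $u$ activates $\alpha$, $\beta$ and $\gamma$. Hence every directed target set is also an undirected target set, and any seed among $\alpha,\beta,\gamma$ can be moved to $u$.

After all such moves, none of $\alpha,\beta,\gamma$ can become active before $u$. Indeed, $\gamma$ cannot be the first of the three, since it needs two active neighbors, and the first of $\alpha,\beta$ then needs $u$. A vertex of the directed network therefore receives help only through incoming arcs whose tails are already active. So the moved seeds also activate the directed network. The two optima are equal, and (2) completes the proof. ∎
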